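# When Does Cyclical Stochastic Gradient MCMC Change Modes?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclical SG-MCMC expects the large steps of a cycle to move the sampler between modes, and the small steps to keep it in place. We ask how much a cycle lowers the barrier between two modes, and where in the cycle the barrier is crossed. We answer both questions for double-well potentials in any dimension, at low temperature and with stable stepsizes. For long cosine cycles with small steps, we find the exact leading term of the barrier reduction. It has a phase transition. With accurate gradients and moderately long cycles, the cheapest crossing takes place in a vanishing final fraction of the cycle and is driven by the *decay* of the stepsize. In this regime the cycle changes modes exponentially faster than every constant stepsize in its range. We also prove sharp bounds for general schedules. With exact gradients and steps at most $1/L$, a constant stepsize removes at most one quarter of the barrier, and a cyclical one at most one third.

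## 1 Introduction

Langevin dynamics at temperature $T$ needs a time of order $e^{H/T}$ to cross a barrier of height $H$ (Freidlin & Wentzell, 2012). This makes multimodal posteriors hard to sample. Zhang et al. (2020) proposed cyclical SG-MCMC as a remedy. Each cycle lowers the stepsize along a cosine curve. It begins with an *exploration* stage that injects no noise, and ends with a *sampling* stage.

Existing theory says little about transitions between modes for this algorithm. (*i*) The bounds of Zhang et al. (2020) omit the exploration stage and treat a nonzero stepsize as an error. (*ii*) Metastability results for the discretized dynamics take the stepsize small enough to imitate the diffusion (Tzen et al., 2018). (*iii*) Wang et al. (2024) analyze cycles of exactly invariant kernels at varying temperatures, so discretization plays no role there. A basic question is therefore left open: *which part of the cycle moves the sampler to a new mode, and how much does it help?*

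In this paper, we attach to each schedule an effective barrier $A$. It governs both the time to find a new mode and the long-run weights of the modes. For the cosine cycle with length $K$ and small initial stepsize $\alpha_0$, we prove

$$
H-A\sim\max\Big\{\frac{H}{2J},\ \ \frac{\sigma^2\alpha_\beta H}{2}+\frac{\alpha_\beta^2B}{6}\Big\},\qquad J=\Big(\frac{2K^2\log(K^2/\alpha_0)}{\pi^2\mu\,\alpha_0}\Big)^{1/3}. \tag{1}
$$

Here $\alpha_\beta$ is the stepsize at the start of the sampling stage, and $\sigma$ measures the gradient noise. The constant $\mu$ is the unstable curvature at the saddle, and $B$ measures curvature along the escape route.

The second entry of the maximum is the expected benefit of large steps. The first comes from the shrinking of the stepsize, and it is realized about $J\ll K$ steps before the cycle ends. With exact gradients it dominates until $K$ is about $\alpha_0^{-5/2}$. We complement (1) with sharp bounds that do not require the stepsize to vanish.

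In short, cycling helps in a way that no constant stepsize in its range reproduces, but with small steps the help never comes from the exploration stage.

## 2 Preliminaries: SGLD with a Cyclical Stepsize Schedule

The target is proportional to $e^{-U/T}$ on $\mathbb R^d$. The potential satisfies $\|\nabla^2U\|\le L$ and has three critical points: two minima $m_1,m_2$, and a saddle $z$ whose negative Hessian eigenvalue is $-\mu$. The full conditions are in Assumption 1 in the appendix. Let $\psi_i$ be the solution of $\dot\psi=\nabla U(\psi)$ running from $m_i$ to $z$, and put

$$
H_i=U(z)-U(m_i)=\int|\dot\psi_i|^2dt,\qquad B_i=\int|\ddot\psi_i|^2dt .
$$

Since $\ddot\psi_i=\nabla^2U(\psi_i)\dot\psi_i$, the ratio $B_i/H_i$ is a mean squared curvature. We drop the index when only one well is involved.

**Schedules.** We study the update

$$
\theta_{k+1}=\theta_k-\alpha_k\nabla U(\theta_k)+\sqrt{2T\alpha_k\tau_k}\,\xi_k, \tag{2}
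$$

where the $\xi_k$ are independent standard Gaussian vectors. A *schedule* is a $K$-periodic sequence $(\alpha_k,\tau_k)$ with $0<\alpha_k<2/L$, $\tau_k\ge0$ and $\tau_{K-1}>0$.

**cSGLD & SGLD.** We model the minibatch gradient error as $\mathcal N(0,\sigma^2TI)$, so $\sigma=0$ means exact gradients. The cSGLD algorithm of Zhang et al. (2020), with exploration fraction $\beta\in(0,1)$, is then

$$
\alpha_k=\alpha_0\cos^2\frac{\pi k}{2K},\qquad \tau_k=\mathbf 1\{k\ge\beta K\}+\frac{\sigma^2\alpha_k}{2},\qquad 0\le k<K. \tag{3}
$$

We write $\alpha_\beta=\alpha_0\cos^2(\pi\beta/2)$. Constant-step SGLD has $\alpha_k=\alpha_0$ and $\tau_k=1+\sigma^2\alpha_0/2$.

## 3 The Barrier of a Schedule

A *path* from $m$ to $z$ is a sequence $(x_k)_{k\in\mathbb Z}$ that equals $m$ for all sufficiently negative $k$ and equals $z$ for all sufficiently large $k$. Write $g_k=\nabla U(x_k)$ and $\Delta_k=x_{k+1}-x_k$. The costs of making step $k$ forwards and backwards are

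$$
s_k=\frac{|\Delta_k+\alpha_kg_k|^2}{4\alpha_k},\qquad r_k=\frac{|\Delta_k-\alpha_kg_{k+1}|^2}{4\alpha_k}.
$$

The *action* is $I(x)=\sum_ks_k/\tau_k$, with $0/0=0$ and $s/0=\infty$ for $s>0$. The *effective barrier* $A_i$ is the infimum of $I$ over paths from $m_i$ to $z$.

Expanding the squares gives

$$
s_k-r_k=\tfrac12\langle\Delta_k,g_k+g_{k+1}\rangle+\tfrac{\alpha_k}4(|g_k|^2-|g_{k+1}|^2).
$$

Put $S=\sum s_k$ and $R=\sum r_k$. Summation by parts and the error formula for the trapezoid rule give the exact identity

$$
S=H-D+E+R, \tag{4}
$$

where

$$
D=\frac14\sum_k(\alpha_k-\alpha_{k+1})|g_{k+1}|^2,\qquad E=\frac12\sum_k\int_0^1u(1-u)\,\nabla^3U(x_k+u\Delta_k)[\Delta_k,\Delta_k,\Delta_k]\,du .
$$

The term $D$ rewards a path for climbing while the stepsize falls. It vanishes for a constant stepsize. The next two subsections explain informally how (4) leads to (1). Time is always measured by summing stepsizes.

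### 3.1 Exploration

During exploration a cheap path has $s_k\approx0$, because little noise is available. By (4) it also needs $r_k\approx0$. Both hold only near a critical point, so the climb must be essentially complete before the restart. The orbit $\psi$ approaches the saddle like $e^{-\mu t}$. A climb made with time $t$ left in the cycle therefore pays a penalty of order $e^{-2\mu t}$.

### 3.2 Sampling

With $j\ll K$ steps left, $\alpha_k-\alpha_{k+1}\approx2\alpha_k/j$. A climb at that point gains $D\approx H/(2j)$. Later is better until the restart penalty takes over, which happens at $j\approx J$. The competing strategy is to climb as soon as the sampling stage starts. There the gradient noise and the term $E$ are most helpful.

**Related work on metastability.** Variational formulas for escape exponents of noisy maps are due to Kifer (1990), and Theorem 1 below adapts this standard theory. Reimann & Talkner (1995) studied escape rates for time-homogeneous maps in one dimension, which is the closest precedent we know for our constant-step expansion. That periodic forcing selects a preferred escape phase is familiar in physics (Smelyanskiy et al., 1999). It is also well known that gradient noise acts as a temperature proportional to the stepsize (Mandt et al., 2016; Azizian et al., 2024). The effect of $D$ is different, since it is present with exact gradients, no forcing and a fixed temperature.

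**Connection to Metropolis adjustment.** For a single step, (4) is the usual expression for the log acceptance ratio of the Metropolis-adjusted Langevin algorithm (Bou-Rabee & Vanden-Eijnden, 2010). Its squared-gradient terms telescope when the stepsize is constant. The term $D$ is what remains of them under a schedule.

**Connection to performance estimation.** Our sharp constants use an interpolation inequality and a potential function, as in the worst-case analysis of gradient methods (Taylor et al., 2017). We apply this technique to the escape action.

## 4 Theoretical Analysis

Assumption 1 is in force throughout. The proofs are in the appendix.

**Transition times and mode weights.** Fix sufficiently small closed balls $\Theta_1,\Theta_2$ around the minima. Start (2) at $m_i$, and let $\mathcal T_i$ be the number of cycles until one ends in the other ball.

**Theorem 1.** *Fix a schedule. The end-of-cycle chain has a unique stationary law $\nu_T$. As $T\to0$,*

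$$
T\log\mathcal T_i\to A_i\ \text{ in probability},\qquad T\log\frac{\nu_T(\Theta_1)}{\nu_T(\Theta_2)}\to A_1-A_2 .
$$

**The barrier of the cosine cycle.** With $J$ as in (1), define

$$
\Gamma_{\rm late}=\frac H{2J},\qquad \Gamma_{\rm early}=\frac{\sigma^2\alpha_\beta H}2+\frac{\alpha_\beta^2B}6,\qquad \Gamma=\max\{\Gamma_{\rm late},\Gamma_{\rm early}\}.
$$

The *crossing step* of a path is the step during which its linear interpolation first reaches the level $U(m)+H/2$.

**Theorem 2.** *Let $\alpha_0\to0$. The noise level $\sigma$ may vary but stays bounded.*

*(a) For constant-step SGLD, $H-A\sim\sigma^2\alpha_0H/2+\alpha_0^2B/6$.*

*(b) For cSGLD with fixed $\beta\in(0,1)$ and $K\alpha_0/\log K\to\infty$, we have $H-A\sim\Gamma$.*

*(c) In the setting of (b), consider any paths with $I(x)\le A+o(\Gamma)$. If $\liminf\Gamma_{\rm late}/\Gamma_{\rm early}>1$, their crossing step comes $(1+o(1))J=o(K)$ steps before the end of a cycle. If $\limsup\Gamma_{\rm late}/\Gamma_{\rm early}<1$, it is step $(\beta+o(1))K$ of a cycle.*

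**Sharp bounds for general schedules.** For $0<\gamma\le1$, define

$$
\varepsilon(\gamma)=\frac{2\gamma}{4+\gamma+\sqrt{8-8\gamma+\gamma^2}} .
$$

Then $\gamma/4<\varepsilon(\gamma)\le\gamma/3$, and $\varepsilon(1)=1/3$.

**Theorem 3.** *Consider any schedule with $\alpha_kL\le\gamma<2$ for all $k$.*

*(a) If all $\tau_k\ge1$, then $A<H$. If all $\tau_k\le1$, then $A\ge(1-\gamma/2)H$.*

*(b) If $\gamma\le1$ and all $\tau_k\le1$, then $A\ge(1-\varepsilon(\gamma))H$. If the stepsize is also constant, then $A\ge(1-\gamma/4)H$.*

*(c) Both constants in (b) are best possible for every $\gamma\in(0,1]$, already for $d=1$ and $\tau_k\equiv1$.*

**Remark 1.** (*i*) The bounds of Theorem 3 do not depend on the dimension. (*ii*) The lower bounds allow an exploration stage. For general $\tau_k$, they hold after division by $\max_k\tau_k$. (*iii*) When Theorems 1 and 2 are combined, the limit $T\to0$ is taken first. The reduction $H-A$ is then small compared with $H$, but it multiplies the transition rate by $e^{(H-A+o(1))/T}$.

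## 5 Examples

We take exact gradients throughout this section.

### 5.1 Cyclical versus constant stepsizes

Let $K=\lceil\alpha_0^{-q}\rceil$. Theorem 2 gives the following for every double well.

| Schedule | Order of $H-A$ | Cheapest crossing |
|---|---|---|
| constant $\alpha_0$ | $\alpha_0^2$ | at any time |
| cSGLD, $1<q<5/2$ | $\alpha_0^{(1+2q)/3}/\log^{1/3}(1/\alpha_0)$ | end of the cycle |
| cSGLD, $q\ge5/2$ | $\alpha_0^2$ | start of the sampling stage |

In the middle row, $(1+2q)/3<2$. For small $\alpha_0$, cSGLD therefore finds the other mode faster than *every* constant stepsize in $(0,\alpha_0]$, by a factor exponential in $1/T$. In the last row it is exponentially slower than the constant stepsize $\alpha_0$, since $\alpha_\beta/\alpha_0=\cos^2(\pi\beta/2)<1$.

The advantage of cycling can be a fixed fraction of the barrier. By Theorem 3, there is a potential on which a periodic schedule with steps at most $1/L$ has $A\le0.67H$. On the same potential, every constant stepsize at most $1/L$ has $A\ge0.75H$.

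### 5.2 Mode weights

Take wells with $H_1=H_2$ and $B_1<B_2$. In one dimension, $B_i$ is the integral of $|U'|(U'')^2$ between $m_i$ and $z$, so this is arranged by reshaping one slope. By Laplace's method, the posterior odds of the two modes converge to a positive constant as $T\to0$. For the sampler, Theorems 1 and 2 give

$$
\lim_{T\to0}T\log\frac{\nu_T(\Theta_1)}{\nu_T(\Theta_2)}=(1+o(1))\,\frac{\alpha_\beta^2(B_2-B_1)}6>0
$$

as $\alpha_0\to0$, uniformly in $K\ge\alpha_0^{-5/2}$. The more curved well is thus underweighted by an exponential factor. No fixed lengthening of the cycle repairs this, although the stepsize at which samples are collected tends to zero.

## 6 Discussion

We have determined how much a stable stepsize cycle lowers a barrier. The reduction has three sources: gradient noise, discretization and stepsize decay. Only the last requires a schedule, and it acts in the part of the cycle intended for local sampling.

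The analysis covers two wells, Gaussian gradient noise and steps below $2/L$, without momentum. The Gaussian mixture experiment of Zhang et al. (2020) uses a stepsize of about three times the inverse curvature, which is outside this range. Theorem 3 shows that the distinction matters. With exact gradients and a fixed schedule below $2/L$, transitions remain exponentially rare in $1/T$. Describing the mode weights produced by unstable steps is a natural next problem.

## A Assumptions

**Assumption 1.**

- $U\in C^3(\mathbb R^d)$ and $\|\nabla^2U\|\le L$.
- $\langle x,\nabla U(x)\rangle\ge c|x|^2-C$ for some $c,C>0$.
- $U$ has exactly three critical points, all nondegenerate: minima $m_1,m_2$ and a saddle $z$ of index one.

By the stable manifold theorem, exactly two nonconstant orbits of $\dot\psi=\nabla U(\psi)$ end at $z$. By Morse theory and the connectedness of $\mathbb R^d$, one comes from each minimum. We normalize time by $U(\psi(0))=U(m)+H/2$.

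The orbit and its first three derivatives converge exponentially at both ends. At $+\infty$, the rate can be taken to be any number below $\mu$. Integrating the derivative of $\langle\dot\psi,\nabla^2U(\psi)\dot\psi\rangle$ gives

$$
\int\nabla^3U(\psi)[\dot\psi,\dot\psi,\dot\psi]\,dt=-2B. \tag{5}
$$

## B Proof of Theorem 1

Constants in this section may depend on the schedule. Let $Y_n=\theta_{nK}$ and $\{i,j\}=\{1,2\}$. Replace $\sqrt T\xi_k$ in (2) by a control $u_k$, with cost $\frac12\sum|u_k|^2$. Then $A_i$ is the infimal cost of steering $Y$ from $m_i$ to $z$. Since $\tau_{K-1}>0$, the endpoint of an uncontrolled cycle can be displaced by any vector $w$ at cost $O(|w|^2)$. The descent lemma and Young's inequality give

$$
U(\theta_{k+1})-U(\theta_k)\le-c|\nabla U(\theta_k)|^2+C|u_k|^2. \tag{6}
$$

**Basins.** By (6), every uncontrolled orbit converges to a critical point. Along the whole segment of an uncontrolled step, $U$ is at most its initial value. Small sublevel components around $m_i$ are therefore invariant, and the basins $\Omega_1,\Omega_2$ of the minima are open and disjoint. We take $\Theta_i\subset\Omega_i$. The basins cover $\{U<U(z)\}$, so each component of this set lies in one basin. In particular, $\psi_j(\mathbb R)\subset\Omega_j$.

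Any control $u$ steering $m_i$ into $\Omega_j$ costs at least $A_i$. Indeed, by connectedness, some $\lambda u$ with $\lambda\in(0,1)$ ends in neither basin. The orbit from there converges to $z$, and an arbitrarily cheap displacement lands on $z$.

**Recurrence.** Put $V=U-\min U$. By (6) and dissipativity,

$$
\mathbb E[V(Y_1)\mid Y_0]\le(1-c)V(Y_0)+C(1+T).
$$

The chain also has a positive continuous transition density. Hence it has a unique stationary law. For $T\le1$, its expected return time from $y$ to a fixed large compact set $\mathcal K$ is $O(1+V(y))$.

**Upper bound.** Fix $\eta>0$ and small open sublevel components $G_i\subset\Theta_i$ around the minima. Every point can be steered into $G_j$ at cost below $A_i+\eta/2$, as follows. First follow its orbit and land on the limiting critical point. If this is $m_i$, follow a nearly optimal path to $z$. From $z$, move slightly along $\psi_j$ and follow the orbit again.

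By continuity and compactness, there is $n_0$ such that, for small $T$,

$$
\inf_{y\in\mathcal K}\mathbb P_y(\text{hit }G_j\text{ within }n_0\text{ cycles})\ge e^{-(A_i+\eta)/T}. \tag{7}
$$

Repeated trials give $\mathbb E\mathcal T_i\le Ce^{(A_i+\eta)/T}$.

**Lower bound.** Let $Z$ be a ball around $z$. Choose $G_i$ and $Z$ so small that every control from $G_i$ into $Z\cup\Theta_j$ costs at least $A_i-\eta$. Outside $G_i\cup Z\cup\Theta_j$ the gradient is bounded away from zero. By (6), there is $n_1$ such that starting in $G_i$ and avoiding this union for $n_1$ cycles costs more than $A_i$.

Consequently, if the chain starts in $G_i$ and hits $\Theta_j$ before returning, then $\frac T2\sum_{k<n_1K}|\xi_k|^2\ge A_i-\eta$. For small $T$, a chi-squared tail bound gives

$$
\sup_{y\in G_i}\mathbb P_y(\text{hit }\Theta_j\text{ before returning to }G_i)\le e^{-(A_i-2\eta)/T}. \tag{8}
$$

Thus $\mathbb P(\mathcal T_i\le n)\le ne^{-(A_i-2\eta)/T}$. Together with the upper bound, this proves the first limit.

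**Weights.** In stationarity, let $f_{ij}$ be the probability that $Y_0\in G_i$ and the next visit to $G_1\cup G_2$ is in $G_j$. Passages in the two directions alternate, so $f_{12}=f_{21}$. By (7) and (8),

$$
\nu_T(G_i)e^{-(A_i+\eta)/T}\le n_0f_{ij}=n_0f_{ji}\le n_0\,\nu_T(G_j)e^{-(A_j-2\eta)/T}.
$$

From the compact set $\Theta_i\subset\Omega_i$, the chain is in $G_i$ after a fixed number of cycles with probability at least $1/2$, for small $T$. Hence $\nu_T(G_i)\le\nu_T(\Theta_i)\le2\nu_T(G_i)$. Let $T\to0$ and then $\eta\to0$. ∎

## C Proof of Theorem 2

We prove (b) and (c), and obtain (a) at the end. The hypotheses imply $1/\alpha_0\ll J\ll K$ and $\Gamma\asymp1/J+\sigma^2\alpha_0+\alpha_0^2$.

Define times by $t_{k+1}-t_k=\alpha_k$. Put $v_k=\Delta_k/\alpha_k$ and $t_*=(\log J)/(2\mu)$. Let $j_k\in\{1,\dots,K\}$ count the steps left in the cycle, including step $k$, so that $\alpha_k=\alpha_0\sin^2(\pi j_k/2K)$. We use three facts.

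- **(F1)** We have $\alpha_k-\alpha_{k+1}\le2\alpha_k/j_k$, because $\sin x/x$ decreases on $(0,\pi/2]$. The two sides are asymptotically equal when $1\ll j_k\ll K$.
- **(F2)** For fixed $b>0$, the last $\lfloor bJ\rfloor$ steps are each $O(J^{-1}\log J)$. Their total duration is asymptotic to $\alpha_0\pi^2(bJ)^3/(12K^2)\sim b^3t_*$.
- **(F3)** Within a cycle, $(\alpha_k/\alpha_0)^{3/2}$ changes by at most $5\alpha_k/(K\alpha_0)$ at step $k$. Each stage lasts a time of order $K\alpha_0$.

### C.1 Upper bound on $A$

Take $\chi\in C_c^\infty(\mathbb R;\mathbb R^d)$, a small $h\ge0$, and large $\ell_-,\ell_+$. Modify $\psi+h\chi$ by fixed smooth cutoffs on $[-\ell_-,-\ell_-+1]$ and $[\ell_+-1,\ell_+]$. This gives a curve $\varphi$ that equals $m$ before $-\ell_-$ and equals $z$ after $\ell_+$.

Set $x_k=\varphi(t_k-\hat t)$, where the window $[\hat t-\ell_-,\hat t+\ell_+]$ lies in one sampling stage. Then $s_k=0$ on exploration steps, so $I\le S$. Away from the cutoffs, Taylor's formula at $t=t_{k+1}-\hat t$ gives

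$$
v_k-g_{k+1}=h\big(\dot\chi-\nabla^2U(\psi)\chi\big)-\tfrac{\alpha_k}2\ddot\psi+O\big((h^2+\alpha_k^2)e^{-c|t|}\big). \tag{9}
$$

The steps meeting the cutoff intervals add $O(e^{-c\ell_-}+e^{-2\mu''\ell_+})$ to $R$, for any fixed $\mu''<\mu$.

**A late climb.** Fix $b>1$. Take $h=0$, $\ell_+=b^3t_*$ and $\ell_-=Ct_*$ with $C$ large. Let the window end exactly at the end of a cycle. By (F2), it contains $O(J)=o(K)$ steps, each of size $O(J^{-1}\log J)$. Choosing $\mu''>\mu/b^3$ gives $R+|E|=o(1/J)$.

Every term of $D$ is nonnegative, because the path is at $z$ at the restart. On bounded time intervals around $\hat t$, (F1) and (F2) give $\alpha_k-\alpha_{k+1}\sim2\alpha_k/(bJ)$. Hence $D\ge(H-o(1))/(2bJ)$. Using (4) and letting $b\downarrow1$, we obtain $H-A\ge(1-o(1))\Gamma_{\rm late}$.

**An early climb.** Take $h=\alpha_\beta$ and $\ell_\pm=C\log(1/\alpha_0)$ with $C$ large. Let the window start with the sampling stage. By (F3), its steps are $(1+o(1))h$. We have $D\ge0$. By (5) and (9),

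$$
E=-h^2\big(\tfrac B6+o(1)\big),\qquad R=\tfrac{h^2}4\Big(\big\|\dot\chi-\nabla^2U(\psi)\chi-\tfrac12\ddot\psi\big\|_{L^2}^2+o(1)\Big).
$$

Moreover, $I=S-\sigma^2h\,(H/2+o(1))$.

The norm above can be made arbitrarily small, because the functions $\dot\chi-\nabla^2U(\psi)\chi$ are dense in $L^2$. Indeed, any $w\in L^2$ orthogonal to all of them solves $\dot w=-\nabla^2U(\psi)w$. Near $t=-\infty$ the Hessian is positive definite, so $|w|$ is nonincreasing there. Square integrability then forces $w=0$. By (4), $H-A\ge(1-o(1))\Gamma_{\rm early}$.

### C.2 Compactness of cheap paths

Take any sequence of parameters as in the theorem, and paths with $I\le H$. It suffices to argue along subsequences. Let $X$ be the sum of $s_k$ over exploration steps, and let $N=\frac{\sigma^2}2\sum\alpha_ks_k$. Eventually $\tau_k\le1/2$ on exploration steps, while $1/\tau_k\ge1-\sigma^2\alpha_k/2$ on sampling steps. Hence

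$$
I\ge S+X-N=H-D+E-N+R+X. \tag{10}
$$

Since $N=O(\alpha_0)S$, this gives $S\le H+O(\alpha_0)$. We also have

$$
4S=\sum\alpha_k(|v_k|^2+|g_k|^2)+2\sum\langle\Delta_k,g_k\rangle,\qquad \Big|\sum\langle\Delta_k,g_k\rangle-H\Big|\le\frac{L\alpha_0}2\sum\alpha_k|v_k|^2 .
$$

It follows that

$$
\sum\alpha_k(|v_k|^2+|g_k|^2)\le2H+O(\alpha_0),\qquad\sum\alpha_k|v_k-g_k|^2=O(\alpha_0). \tag{11}
$$

In particular, $\sum\alpha_k|v_k|^2\le H+o(1)$. Since $|g_{k+1}-g_k|\le L\alpha_0|v_k|$, we get $R=O(\alpha_0)$. Since $S\ge\sum\langle\Delta_k,g_k\rangle\ge H-O(\alpha_0)$, (10) gives $X=O(\alpha_0)$. The one-step inequality (16) below bounds $U(x_k)$ uniformly. Thus the paths stay in a fixed compact set, and

$$
|\Delta_k|\le\alpha_k|g_{k+1}|+2\sqrt{\alpha_kR}=O(\alpha_0). \tag{12}
$$

Interpolate linearly, with $x(t_k)=x_k$. Shift time so that the level $U(m)+H/2$ is first reached at time $0$. By (11), a subsequence converges locally uniformly to a bounded solution of $\dot y=\nabla U(y)$. The point $y(0)$ lies in the component of $\{U<U(z)\}$ containing $m$, and $m$ is the only critical point there. So $y$ is a nonconstant orbit from $m$ to $z$, which means $y=\psi$.

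Now $\dot x\to\dot\psi$ weakly in $L^2(\mathbb R)$, and $\|\dot x\|^2\le H+o(1)=\|\dot\psi\|^2+o(1)$. The convergence is therefore strong. The step functions $g_k$ and $g_{k+1}$ also converge to $\dot\psi$ in $L^2$, and $s_k/\alpha_k$ converges to $|\dot\psi|^2$ in $L^1$.

Since $X\to0$ and $\dot\psi$ never vanishes, the distance from time $0$ to the exploration stages tends to infinity. By (F3), along a further subsequence, $\alpha_k/\alpha_0$ converges on bounded time intervals to a constant $a\in[0,\cos^2(\pi\beta/2)]$. Strong convergence, (12) and (5) now give

$$
N=\sigma^2\alpha_0\big(aH/2+o(1)\big),\qquad E=-\alpha_0^2\big(a^2B/6+o(1)\big). \tag{13}
$$

### C.3 Lower bound on $A$

Fix $b<1$. Split $D=D'+D''$, where $D'$ collects the steps with $j_k>bJ$. By (F1),

$$
D'\le\sum_{j_k>bJ}\frac{\alpha_k|g_{k+1}|^2}{2j_k}\le\frac{H+o(1)}{2bJ}. \tag{14}
$$

If $a>0$, then $j_k\ge cK\gg J$ on bounded time intervals. In that case, strong convergence improves (14) to $D'\le o(1/J)$.

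**Lemma 1.** $D''\le o(1)\,(R+X)$.

*Proof.* Choose $\mu'\in(\mu,\mu/b^3)$. Choose $\rho>0$ such that $\nabla^2U\succeq-\mu'I$ wherever $|\nabla U|\le2\rho$. Put $y_k=\min(|g_k|,\rho)$. We claim that, once $\alpha_0L\le1$,

$$
y_k\le(1+\mu'\alpha_k)\,y_{k+1}+2L\sqrt{\alpha_kr_k}.
$$

This is clear if $|g_{k+1}|\ge\rho$. Otherwise let $w=x_{k+1}-\alpha_kg_{k+1}$, so that $|x_k-w|=2\sqrt{\alpha_kr_k}$. On the segment from $x_{k+1}$ to $w$, the Hessian has its spectrum in $[-\mu',L]$. Hence $|\nabla U(w)|\le(1+\mu'\alpha_k)|g_{k+1}|$, which proves the claim.

Iterating and applying Cauchy–Schwarz, we get for $l\ge k$

$$
y_k\le e^{\mu'(t_l-t_k)}\Big(y_l+C\Big(\sum_{k\le i<l}r_i\Big)^{1/2}\Big). \tag{15}
$$

Consider the last $\lfloor bJ\rfloor$ steps of one cycle, together with the steps that start in the first time unit of the next cycle. Let $\omega$ be the contribution of these steps to $R+X$. Since $|g_{i+1}-g_i|\le L|\Delta_i|$ and $\alpha_iL\le1$,

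$$
\alpha_i|g_i|\le2|\Delta_i+\alpha_ig_i|+|\Delta_i-\alpha_ig_{i+1}|.
$$

Thus $\alpha_i|g_i|^2\le C(s_i+r_i)$. The first time unit lies in an exploration stage, so it contains an index $l$ with $|g_l|^2\le C\omega$.

The gradients along the path are bounded, so $|g_k|\le Cy_k$. By (15) and (F2), at every point of the last $\lfloor bJ\rfloor$ steps,

$$
|g_k|^2\le Ce^{2\mu'(b^3+o(1))t_*}\,\omega\le J^{1-c}\,\omega
$$

for some $c>0$. The positive stepsize decrements there sum to $O(J^{-1}\log J)$. This cycle therefore contributes at most $o(1)\,\omega$ to $D''$, uniformly over cycles. The blocks of steps used for different cycles are disjoint, so summing proves the lemma. ∎

Combining (10), (13), (14) and Lemma 1 gives

$$
H-I\le\mathbf 1\{a=0\}\frac H{2bJ}+\frac{\sigma^2a\alpha_0H}2+\frac{a^2\alpha_0^2B}6+o(\Gamma)\le\Big(\frac1b+o(1)\Big)\Gamma .
$$

Letting $b\uparrow1$ proves (b).

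For (c), the paths satisfy $H-I\sim\Gamma$. If the early gain dominates, the last display forces $a=\cos^2(\pi\beta/2)$, as claimed. If the late gain dominates, it forces $a=0$, and then $D'\ge(1-o(1))H/(2J)$ for every fixed $b<1$.

In the latter case, let $b_0\in[0,\infty]$ be a subsequential limit of $j_k/J$ at the crossing step. By (F2), this is also its limit on bounded time intervals. If $b_0>1$, the sum in (14) is at most $(H/b_0+o(1))/(2J)$. If $b_0<1$, that sum is $o(1/J)$ for $b\in(b_0,1)$. Both cases are impossible, so $b_0=1$.

For (a), there is no exploration stage, and $D=X=0$. The early climb with $h=\alpha_0$ gives the upper bound on $A$. Section C.2 applies with $a=1$, and (10) and (13) give the lower bound. ∎

## D Proof of Theorem 3

Replacing $U$ by $U/L$ and $\alpha_k$ by $L\alpha_k$ leaves $A/H$ unchanged, so we assume $L=1$. When all $\tau_k\le1$ we have $I\ge S$. For the lower bounds it is therefore enough to bound $S$.

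### D.1 Proof of (a)

Let $c=1-\gamma/2$. Completing the square and using the descent lemma,

$$
s_k=c\langle g_k,\Delta_k\rangle+\frac{c(1-c)}{\alpha_k}|\Delta_k|^2+\frac{|\alpha_kg_k+(1-2c)\Delta_k|^2}{4\alpha_k}\ge c\,\big(U(x_{k+1})-U(x_k)\big). \tag{16}
$$

Summing gives $S\ge cH$.

Now suppose that all $\tau_k\ge1$, so that $I\le S$. Let $P=\sum_{k=0}^{K-1}\alpha_k$, and take $x_k=\psi(t_k+\vartheta)$ with $\vartheta$ uniform on $[0,P)$. Write $M_\alpha f(t)=\alpha^{-1}\int_t^{t+\alpha}f$. Then $s_k=\frac{\alpha_k}4|M_{\alpha_k}\dot\psi+\dot\psi|^2(t_k+\vartheta)$. By periodicity,

$$
\mathbb E\,S=\sum_{k=0}^{K-1}\frac{\alpha_k}{4P}\big\|M_{\alpha_k}\dot\psi+\dot\psi\big\|_{L^2}^2<\|\dot\psi\|_{L^2}^2=H .
$$

The inequality is strict because the Fourier multiplier of $M_\alpha$ has modulus below one almost everywhere. So some $\vartheta$ gives $S<H$. Replacing the far tails of this sequence by $m$ and $z$ changes $S$ by an arbitrarily small amount. Hence $A<H$. ∎

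### D.2 Proof of (b)

Consider one step from $x$ to $x'$, and write $\delta=g'-g$. The function $U+|\cdot|^2/2$ is convex with a $2$-Lipschitz gradient. The standard interpolation inequality for such functions becomes

$$
U(x')-U(x)\le W:=\langle g,\Delta\rangle+\tfrac12\langle\delta,\Delta\rangle+\tfrac14|\Delta|^2-\tfrac14|\delta|^2 . \tag{17}
$$

For constants $c>0$ and $\kappa$, put $p=(\frac12-c)\Delta+2\kappa\delta$. Completing the square in $g$ gives

$$
s-cW+\kappa(|g'|^2-|g|^2)=\frac{|\alpha g+2p|^2}{4\alpha}+Q, \tag{18}
$$

where

$$
Q=\frac{|\Delta|^2/4-|p|^2}{\alpha}-\frac c4\big(|\Delta|^2+2\langle\delta,\Delta\rangle-|\delta|^2\big)+\kappa|\delta|^2 .
$$

The gradient vanishes at both ends of a path. So if $Q\ge0$ at every step, summing (18) gives $S\ge cH$.

**Constant stepsize.** Take $c=1-\alpha/4$ and $\kappa=c\alpha/(4-2\alpha)$. The coefficients of $|\Delta|^2$ and $\langle\delta,\Delta\rangle$ in $Q$ vanish, and

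$$
Q=\frac{c(1-\alpha)}{(2-\alpha)^2}|\delta|^2\ge0 .
$$

**General schedule.** Take $c=1-\varepsilon$ and $\kappa=\varepsilon/2$, where $\varepsilon=\varepsilon(\gamma)$. With $w=\Delta+\delta$,

$$
Q=\tfrac12|\Delta|^2-\langle w,\Delta\rangle+\tfrac{1+\varepsilon}4|w|^2+\frac\varepsilon\alpha\big(\langle w,\Delta\rangle-\varepsilon|w|^2\big).
$$

Since $|\delta|\le|\Delta|$, we have $\langle w,\Delta\rangle\ge|w|^2/2\ge\varepsilon|w|^2$. Hence $Q$ is at least its value at $\alpha=\gamma$.

The number $\lambda=\varepsilon/\gamma$ solves $(2+4\gamma)\lambda^2-(4+\gamma)\lambda+1=0$. Equivalently, $\frac{1+\varepsilon}4-\frac{\varepsilon^2}\gamma=\frac12(1-\lambda)^2$. At $\alpha=\gamma$ we therefore have

$$
Q=\tfrac12|\Delta-(1-\lambda)w|^2\ge0 . \qquad∎
$$

### D.3 Proof of (c)

Fix $g>0$, $\delta\in[0,1)$ and an integer $n$. We define a potential on $\mathbb R$ through its derivative.

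- For $x\le0$, let $U'(x)=g+x$.
- On $[0,n(1+\delta)]$, let $U'(x)=g+\operatorname{dist}(x,(1+\delta)\mathbb Z)$. We call this part the ramp.
- To the right of the ramp, let $U'$ fall with slope $-1$ to the value $-1$, and then rise with slope $1$.

This is a double well with a $1$-Lipschitz gradient, and we consider escape from its left minimum. Direct integration shows that the step from $0$ to $1$ gives equality in (17).

**Constant stepsize.** Take $\alpha=\gamma$, $\delta=0$ and $g=1/\gamma-1/2$, and let $c=1-\gamma/4$. Each step from one integer to the next on the ramp costs $c^2/\gamma$ and raises $U$ by $c/\gamma$. Joining the ramp to $m$ and $z$ costs $O(1)$. Hence $\limsup_{n\to\infty}A/H\le1-\gamma/4$.

**General schedule.** By continuity of $\varepsilon$, it suffices to treat $\gamma<1$. With $\lambda\le1/3$ as above, take

$$
\delta=\frac\lambda{1-\lambda}\le\frac12,\qquad g=\frac{1-2\gamma\delta}{\gamma}>0 .
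$$

Let one cycle consist of a step of size $\gamma$ followed by $n'$ steps of size $\log(1+\delta/g)/n'$, with $n'$ large.

On the large step, move from $0$ to $1$. Here $\Delta=(1-\lambda)w$ and $\gamma g+2p=0$, so the right side of (18) vanishes. With $G=(g+\delta)^2-g^2$, this step costs

$$
(1-\varepsilon)\big(U(1)-U(0)\big)-\varepsilon G/2 .
$$

On the small steps, follow $\dot x=U'(x)$ from $1$ to $1+\delta$, which takes exactly the time available. As $n'\to\infty$, their total cost tends to $U(1+\delta)-U(1)=G/2$. The cost of one cycle therefore tends to $(1-\varepsilon)\big(U(1+\delta)-U(0)\big)$.

Repeat this on each period of the ramp. Joining the ramp to $m$ and $z$ has a cost independent of $n$. Letting $n\to\infty$ and then $n'\to\infty$ shows that $A/H$ can be arbitrarily close to $1-\varepsilon$.

Finally, convolve $U$ with a narrow symmetric mollifier. The result satisfies Assumption 1 with $L=1$ and has the same critical points. Both $H$ and the actions of the paths above change by arbitrarily small amounts. ∎
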